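# Gridding Is Optimal for Infinite-Horizon Reach-Avoid Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of conservatively approximating the *reach-avoid set* of an infinite-horizon zero-sum game. In dimension $n$ and at margin $\varepsilon$, a grid does this in about $\varepsilon^{-n}$ steps. We prove that no deterministic algorithm does it in $O(\varepsilon^{-n+\delta})$ steps, for any $n\ge1$ and $\delta>0$. The bound assumes no conjecture from complexity theory, and the algorithm is given the complete model. The same exponent holds for the *viability kernel* and the *backward reachable set*. For linear games in which all sets are convex polytopes, the exponent is still at least $n-18$. Finally, we show that evaluating the discounted Lipschitz value function used in reach-avoid reinforcement learning takes time exponential in $n$, even at a fixed accuracy.

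## I. Introduction

In a reach-avoid game, a controller must bring a system to a target without leaving a constraint set, whatever the disturbance does. Hamilton-Jacobi (HJ) methods solve such games on a grid, which has about $\varepsilon^{-n}$ points at resolution $\varepsilon$ [3]. Much effort has gone into avoiding this cost, by exploiting convexity [4] or by using neural networks [5], [6].

For the infinite-horizon game, Li, Lee, Sojoudi and Tomlin [1] introduced a discounted value function that is positive exactly on the reach-avoid set. Its Bellman backup is a contraction, and it is Lipschitz under a condition on the dynamics. They use conservative Q-learning to seek an inner approximation of the set without a grid, and [2] adds certification. This raises the question of whether any method can guarantee an inner approximation with a prescribed margin at lower cost than a grid.

Existing lower bounds do not answer it, for three reasons. First, query bounds such as those of Chow and Tsitsiklis [7] hide the model in an oracle. They do not apply when the model is a short explicit formula. Second, NP- and PSPACE-hardness results [8] depend on open conjectures, while undecidability results for linear systems and games [9], [10] concern exact questions without a margin. Third, alternation [11] gives unconditional bounds, but not the right exponent. It yields EXPTIME-hardness of pursuit among polyhedral obstacles [12] and polynomial lower bounds for pebble games [13], [14], whose exponents fall short of the upper bounds by a constant factor. These are the closest earlier results that we know.

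This paper makes three contributions.

1. We prove that the exponent is exactly $n$, in every dimension. For example, no algorithm handles all six-dimensional games in time $O(\varepsilon^{-5.99})$.
2. We prove that linear dynamics and convex sets lower the exponent by at most $18$.
3. We prove an exponential lower bound for the value function of [1] at a fixed accuracy.

The proofs use diagonalization [15], alternation [11], and the encoding of stacks by real numbers [16]. The idea that a cyclic circuit can simulate random-access memory with small overhead is due to Heath, Kolesnikov and Ostrovsky [17] and Heath [18]. We prove the version that we need, in which a position of the game is updated in place. The main new step is to store that position in a dynamical system so that each state coordinate reliably carries almost $\log_2(1/\varepsilon)$ bits, even when all data are linear and convex.

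Section II formulates the problem. Sections III–V state the results, and Section VI concludes. All proofs are in the Appendix.

## II. Problem Formulation

All norms are maximum norms. The state lies in $\mathcal X=[-1,1]^n$ and evolves by
$$x_{t+1}=f(x_t,u_t,d_t),\qquad u_t\in\mathcal U,\quad d_t\in\mathcal D,$$
where $f$ takes values in $\mathcal X$ and is $L$-Lipschitz in $x$. The target and constraint sets are $\mathcal T=\{r>0\}$ and $\mathcal C=\{c>0\}$, where $r$ and $c$ are $1$-Lipschitz.

Both players see the past, and the adversary sees $u_t$ before choosing $d_t$. The controller *wins* if, for some $t$, we have $x_t\in\mathcal T$ and $x_0,\dots,x_t\in\mathcal C$. The reach-avoid set $\mathcal{RA}$ consists of the states from which it can force a win.

**Definition 1 (Robust reach-avoid set).** The set $\mathcal{RA}_\varepsilon$ is the reach-avoid set of the following harder game. The functions $r,c$ are replaced by $r-\varepsilon,c-\varepsilon$. The adversary may also move every state, including the initial one, to any point of $\mathcal X$ within distance $\varepsilon$.

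**Problem 1 (Conservative reach-avoid test).** Given a game, a state $x$ and $\varepsilon>0$, answer YES if $x\in\mathcal{RA}_\varepsilon$ and NO if $x\notin\mathcal{RA}$. In other cases either answer is allowed.

Problem 1 asks for one bit about one state, so a lower bound cannot come from the size of the output. All data are rational. The functions $f,r,c$ are given explicitly, by matrices or ReLU networks.

An *algorithm* is a deterministic random-access machine with the usual arithmetic instructions at unit cost. During its first $t$ steps on an input of length $N$, it uses integers of $O(\log(t+N))$ bits. Lower bounds in this model also apply to multitape Turing machines.

## III. The Exact Cost of Infinite-Horizon Reach-Avoid Games

We begin with the upper bound, which is a standard abstraction argument; compare [19].

**Proposition 1.** Fix $n$, $L$ and finite sets $\mathcal U,\mathcal D$. Problem 1 can be solved in $\varepsilon^{-n}N^{O(1)}$ steps on inputs of length $N$. For a fixed linear system with polytopic input sets of total dimension $k$, it can be solved in $\varepsilon^{-n-k}N^{O(1)}$ steps.

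Our first theorem shows that the exponent $n$ cannot be improved. Its instances have length polynomial in $\log(1/\varepsilon)$, so the factor $N^{O(1)}$ does not affect the exponent.

**Theorem 1 (Gridding is optimal).** Let $n\ge1$ and $\delta>0$. There exist a half-space target and a stable linear system
$$x_{t+1}=Ax_t+B(u_t+d_t),\qquad \|A\|\le1,$$
with scalar inputs from finite sets, for which no algorithm solves Problem 1 in $O(\varepsilon^{-n+\delta})$ steps. This holds even if $c$ is a ReLU network of bounded width and depth $O(\log(1/\varepsilon))$.

The constraint sets in Theorem 1 become more intricate as $\varepsilon$ decreases. The next theorem shows that almost all of the cost remains when the geometry is fixed and convex.

Call a game *convex* if its dynamics are linear, $\mathcal U$ and $\mathcal D$ are convex polytopes, and $r$ and $c$ are minima of finitely many affine functions.

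**Theorem 2 (Convex games).** For every $n\ge19$, no algorithm solves Problem 1 for convex games in dimension $n$ in $O(\varepsilon^{-(n-18)})$ steps.

This holds for one fixed system with a nilpotent state matrix, $\|A\|\le1$, six control inputs and four disturbance inputs. The input sets and the linear parts of the affine pieces of $r,c$ are also fixed. Only their constant terms and the initial state vary.

By Proposition 1, the optimal exponent for this system lies between $n-18$ and $n+10$.

The hardness is not confined to a small set of initial states.

**Proposition 2.** Let $0<\theta<1/6$ be rational. With $1$-Lipschitz piecewise affine $f,r,c$, the lower bound of Theorem 1 holds even under the following promise: either all states with $\|x\|\ge6\theta$ belong to $\mathcal{RA}_\varepsilon$, or none belongs to $\mathcal{RA}$.

## IV. The Viability Kernel and the Backward Reachable Set

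The *backward reachability test* is Problem 1 with $c\equiv1$. The *viability test* must answer YES if the controller can keep $c>\varepsilon$ forever under the perturbations of Definition 1. It must answer NO if the controller cannot keep $c\ge0$ forever in the original game.

**Proposition 3.** For finite input sets, both tests can be carried out in $\varepsilon^{-n}N^{O(1)}$ steps. For every $n\ge1$ and $\delta>0$, neither can be carried out in $O(\varepsilon^{-n+\delta})$ steps, even for stable linear systems and inputs of length polynomial in $\log(1/\varepsilon)$.

## V. Consequences for Deep Reinforcement Learning

For $\gamma\in(0,1)$, the value function of [1] is
$$V(x)=\inf_\phi\sup_{\mathbf u}\sup_{t\ge0}\min\Big\{\gamma^tr(x_t),\ \min_{0\le i\le t}\gamma^ic(x_i)\Big\},$$
where $\phi$ ranges over non-anticipative disturbance strategies. It is $1$-Lipschitz when $\gamma L<1$ [1, Theorem 3]. This regularity does not make it tractable.

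**Theorem 3 (Fixed accuracy).** For every $\delta\in(0,1)$ there exist $\varepsilon\in(0,1)$ and convex games $\Gamma_n$ in dimensions $n\ge19$ with the following properties. Each has $\|A\|\le1$ and ten inputs, and the number of affine pieces of $r,c$ is independent of $n$. Let $V_n$ be the value function of $\Gamma_n$ with $\gamma=1-\varepsilon^n$.

1. No algorithm, given $n$ and $x$, computes $V_n(x)$ within $\varepsilon$ in $O(\varepsilon^{-(1-\delta)n})$ steps.
2. This task is EXPTIME-hard. Hence, unless $\mathrm{EXPTIME}\subseteq\mathrm{P/poly}$, no ReLU networks of description length polynomial in $n$ approximate $V_n$ uniformly within $\varepsilon$.

Part 1 bounds the total time for training and evaluation. Part 2 is conditional, but it allows unlimited and randomized training.

**Remark 1.** The conservative value function with penalty $\lambda$ satisfies $V-\lambda/(1-\gamma)\le V_{CQL}\le V-\lambda$ [1, Theorem 4]. Theorem 3 therefore applies to computing $V_{CQL}$ whenever $\lambda\le\varepsilon(1-\gamma)$.

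**Remark 2.** The proofs use long plays. If $1/(1-\gamma)$ is polynomial in $n$, the values of these games can be approximated in polynomial space by searching the game tree over rounded inputs. A superpolynomial lower bound in that regime would prove $\mathrm P\ne\mathrm{PSPACE}$. The infinite horizon is what allows an unconditional result. Problem 1 itself has no discount or horizon parameter.

## VI. Conclusion

Conservative approximation of infinite-horizon reach-avoid sets has exactly the exponent of the grid. Stability and Lipschitz regularity do not lower it, and linearity together with convexity lowers it by at most a constant. A method with a better guarantee must use some further structure.

These are worst-case results for discrete-time systems, and the hard instances are artificial. We have not proved unconditional bounds for randomized algorithms, nor determined the best additive constant in Theorem 2.

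## Appendix

### A. The upper bound

*Proof of Proposition 1.* Put $h=\varepsilon/(L+3)$. Choose a grid of $O(\varepsilon^{-n})$ points such that every state is within $h$ of one. For polytopic inputs, choose finite subsets such that rounding either input changes $f$ by at most $h$. This gives $O(\varepsilon^{-k})$ input pairs.

Define a finite game on the grid, with target $\{r>\varepsilon\}$ and constraint set $\{c>\varepsilon\}$. After the inputs are chosen, the adversary selects any grid point within $(L+2)h$ of $f(x,u,d)$. There are $O(1)$ such points. Backward induction solves this game in time linear in its size. Answer YES if the controller wins from a grid point nearest to the given state.

If that state is in $\mathcal{RA}_\varepsilon$, the controller wins the finite game by rounding its controls, since each move is then a perturbation of size at most $(L+3)h$.

Conversely, a winning strategy for the finite game can be applied to the true system by rounding its states and disturbances. Consecutive rounded states form legal moves. Since $h<\varepsilon$, the true trajectory wins. ∎

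### B. Simulating an algorithm by a game

Let $\pi$ be a program of length at most $\sqrt m$. Set $\Delta(\pi,m)=1$ if $\pi$, on input $(\pi,1^m)$, outputs $0$ within $2^m$ steps while using integers of at most $m^2$ bits. Otherwise set $\Delta(\pi,m)=0$. By definition, $\pi$ cannot output $\Delta(\pi,m)$ on that input within these limits.

An alternating Turing machine is a game between an existential and a universal player. It *accepts* if the existential player can force it into the accepting state in finitely many steps. In the next lemma, the coefficient $1$ in front of $m$ is what gives the exact exponent.

**Lemma 1.** There is an alternating machine that accepts if and only if $\Delta(\pi,m)=1$. It uses one binary tape of $m+O(\log m)$ cells and one further tape of $O(\sqrt m)$ cells. Its initial configuration is computable from $(\pi,m)$ in time $m^{O(1)}$.

*Proof.* **Step 1: each record is read at most once.** We simulate $\pi$ by a sequence of strings of length $m^{O(1)}$,
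$$\sigma_{t+1}=\Phi(\sigma_t,\sigma_{\rho(t)}),\qquad \rho(t)\le t. \tag{1}$$
Here $\Phi$ is computable in polynomial time, $\sigma_t$ contains $t$ and $\rho(t)$, and $\sigma_0$ is a padded encoding of $(\pi,m)$.

Keep the memory of $\pi$ in a binary tree of depth $m^2$, indexed by addresses. Absent subtrees contain zeros. Each tree node is recorded in the string $\sigma_t$ that creates it, and a pointer to that node is the number $t$. The current string holds the machine's registers and the pointer to the root.

To access memory, read the nodes on the path from the root and remember them. Then create fresh copies of them, one per step, from the leaf upward. The old nodes become unreachable, so none is read twice. Steps that read nothing use $\rho(t)=t$.

The simulation takes $2^mm^{O(1)}$ steps. Pad it so that $0\le t<T=2^{\mu-1}$, where $\mu=m+O(\log m)$, and so that $\Delta(\pi,m)$ is the first bit of $\sigma_{T-1}$. Define the $\mu$-bit *key*
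$$\kappa(t)=\begin{cases}\rho(t),&\rho(t)<t,\\ T+t,&\rho(t)=t.\end{cases}$$
The keys are distinct.

**Step 2: facts with short addresses.** Let $\kappa_\ell(t)$ be the first $\ell$ bits of $\kappa(t)$, and put
$$j_\ell(t)=\#\{t'<t:\kappa_\ell(t')=\kappa_\ell(t)\}.$$
Since the keys are distinct, $j_\ell(t)<2^{\mu-\ell}$. We write it with $\mu-\ell$ bits.

We define a set of strings called *facts*. Each has an *address*, consisting of a tag of $O(\log m)$ bits and a body of $\mu$ bits.

- For $0\le\ell\le\mu$, the fact $R(t,\ell)$ contains $\sigma_t,j_0(t),\dots,j_\ell(t)$. Its tag is $(R,\ell)$. Its body is $\kappa_\ell(t)$ followed by $j_\ell(t)$.
- For $0\le\ell<\mu$ and $0\le i\le\mu-\ell$, the fact $M(t,\ell,i)$ also contains $j_{\ell+1}(t)$. Its tag consists of $(M,\ell,i)$ and bit $\ell+1$ of $\kappa(t)$. Its body is that of $R(t,\ell)$, with the lowest $i$ bits replaced by those of $j_{\ell+1}(t)$.
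- Each of these facts $F$ has a copy $F^*$ that also contains $\sigma_{\rho(t)}$. It has the same body and a starred tag.

Facts include their tags and are padded to a common length. The address of a fact is computable from it in polynomial time. The body of $R(t,0)$ is $t$, and that of $R(t,\mu)$ is $\kappa(t)$.

Distinct facts have distinct addresses. For $R$ this follows from the definition of $j_\ell$. For $M$ we use the classical packing argument for butterfly networks [20]. Suppose $M(t,\ell,i)$ and $M(t',\ell,i)$ share an address, with $t<t'$. Then $\kappa_{\ell+1}(t)=\kappa_{\ell+1}(t')$, and $j_\ell(t),j_\ell(t')$ agree outside their lowest $i$ bits. Therefore
$$0<j_{\ell+1}(t')-j_{\ell+1}(t)\le j_\ell(t')-j_\ell(t)<2^i.$$
So the lowest $i$ bits of the two bodies differ, a contradiction.

**Step 3: local rules.** Starting from $R(0,0)$, the following rules generate all facts, in increasing order of $t$.

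(a) Obtain $M(t,\ell,0)$ from $R(t,\ell)$. If $j_\ell(t)=0$, then $j_{\ell+1}(t)=0$. Otherwise use the second premise $M(t',\ell,0)$, where $\kappa_\ell(t')=\kappa_\ell(t)$ and $j_\ell(t')=j_\ell(t)-1$. Then
$$j_{\ell+1}(t)=\begin{cases}j_{\ell+1}(t')+1,&\kappa_{\ell+1}(t')=\kappa_{\ell+1}(t),\\ j_\ell(t)-j_{\ell+1}(t')-1,&\text{otherwise.}\end{cases}$$

(b) Obtain $M(t,\ell,i+1)$ from $M(t,\ell,i)$, and $R(t,\ell+1)$ from $M(t,\ell,\mu-\ell)$. With (a), this gives a chain from $R(t,0)$ to $R(t,\mu)$.

(c) Obtain $R(t,\mu)^*$ from $R(t,\mu)$ and $R(\rho(t),0)$.

(d) Obtain each other starred fact from the starred copy of its successor in the chain.

(e) If $t+1<T$, obtain $R(t+1,0)$ from $R(t,0)^*$ by (1).

Each rule runs in polynomial time and first checks that its premises match as described. Thus, applied to facts, it either fails or returns a fact.

Call an address a *neighbor* of $\alpha$ if its body is obtained from that of $\alpha$ by doing nothing, flipping one bit, or subtracting one. Its tag is arbitrary. In every rule, the addresses of the premises are neighbors of the address of the conclusion. A neighbor of $\alpha$ is specified by $O(\log m)$ bits and can be written over $\alpha$ in place.

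**Step 4: the machine.** The machine holds a *claim* $(\alpha,i,b)$, which asserts that there is a fact at address $\alpha$ and that its $i$th bit is $b$. The body of $\alpha$ occupies the binary tape. Everything else, including $\pi$, is on the other tape.

A claim at the address of $R(0,0)$ is checked directly. For any other claim, the existential player specifies two neighbors, possibly equal. The universal player then has two options.

- It may select one neighbor. The existential player names a value for the first bit there, and the machine restarts with that claim.
- It may demand evaluation of this predicate: some rule, applied to the strings $F',F''$ at the two neighbors, returns a string with address $\alpha$ and $i$th bit $b$.

A polynomial-time predicate has polynomial-size AND/OR circuits, with negations only at the inputs, whose wiring is computable in logarithmic space [21, Ch. 6]. The players walk from the output of this circuit to an input. The existential player chooses at OR gates and the universal player at AND gates. Only the current gate is stored. A literal about $(\alpha,i,b)$ is checked directly. A literal about $F'$ or $F''$ is a new claim, and the machine restarts with it.

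The existential player wins every true claim, by induction on the order in which facts are generated.

Conversely, every claim that it wins is true, by induction on the number of steps needed to force acceptance. The first option shows that both neighbors hold facts, which are unique by Step 2. Under the second option, every literal that the universal player can reach is true. Hence the predicate holds for these two facts, and the claim is true by Step 3.

Start with the claim that the bit of $R(T-1,0)$ holding $\Delta(\pi,m)$ equals $1$. ∎

A *word game* has an alphabet $\Sigma=\{1,\dots,K\}$, a set of accepting letters, and nonempty sets $G(a_1,a_2,a_3,b)\subseteq\Sigma$. A position is a word $a_1\cdots a_W$. In each move, the *caller* announces a bit $b$ and the *writer* chooses $a\in G(a_1,a_2,a_3,b)$. The new position is $a_2\cdots a_Wa$.

The writer wins when an accepting letter is written. If it can force this, it can do so within $K^W$ moves. Throughout, $\beta=4K$.

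**Lemma 2.** For every $\delta\in(0,1/2)$ there is a word game with the following properties. Let $W$ be large and put $m=\lceil(1-\delta)W\log_2\beta\rceil$.

1. For $|\pi|\le\sqrt m$, one can compute in time $W^{O(1)}$ a word of length $W$ from which the writer wins if and only if $\Delta(\pi,m)=1$. The first $W-1$ moves from this word are forced and do not depend on the calls.
2. No algorithm finds the winner from these words in $o(\beta^{(1-\delta)W})$ steps, even if $W$ is restricted to an infinite set.

The same holds for games in which the caller seeks acceptance and the writer avoids it.

*Proof.* Pack $k$ bits of the binary tape of Lemma 1 into each cell. Merge the two tapes, using separate tracks and head markers. Record the machine's state in the scanned cell. A configuration is then a word over an alphabet of size $K=O(k2^k)$.

Choose $k$ so large that $(1-\delta)\log_2\beta\le(1-\delta/2)k$. The machine uses $m/k+O(\sqrt m)$ cells. For large $W$ it therefore fits in $W-1$ cells without visiting either end cell. We may assume that its first step is deterministic, that branching steps are binary and change only the state, and that halting states loop.

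Write its successive configurations one after another. Each letter is determined by the letters $W$, $W-1$ and $W-2$ places earlier, together with the branching choice if there is one. This also holds at the boundaries between configurations, because the end cells never carry the head.

Let the writer make the existential choices and let the call make the universal ones. Letters carrying the accepting state are accepting. The initial word is a blank followed by the initial configuration. This proves part 1. Exchanging the two kinds of choices gives the version in which the caller seeks acceptance.

Suppose that an algorithm contradicts part 2. Let $\pi$ be the program that, on input $(\pi',1^m)$, recovers $W$ from $m$, builds the word for $\pi'$, and uses the algorithm to output $\Delta(\pi',m)$. Take a large $W$ in the given set. Then $|\pi|\le\sqrt m$, and the run on $(\pi,1^m)$ takes fewer than $2^m$ steps and uses integers of $O(m)$ bits. This contradicts the definition of $\Delta$. ∎

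### C. Games with finite input sets

For a finite sequence of digits in $\{0,\dots,2K-1\}$, put
$$\langle g_1g_2\cdots\rangle=\sum_i2g_i\beta^{-i}\in[0,1].$$
The empty sequence has code $0$. For a digit $g$ and a sequence $w$,
$$\beta\langle gw\rangle=2g+\langle w\rangle. \tag{2}$$

The controller *wins with margin* $\nu$ if it reaches $\{r\ge\nu\}$ while keeping $c\ge\nu$. The linear systems below satisfy $\sum_{t\ge0}\|A^t\|\le2n$. For the same inputs, the perturbations of Definition 1 therefore move a trajectory by at most $2n\varepsilon$. Hence
$$\text{a forced win from }x\text{ with margin }4n\varepsilon\ \Longrightarrow\ x\in\mathcal{RA}_\varepsilon. \tag{3}$$

*Proof of Theorem 1.* Assume $\delta<1$. Apply Lemma 2 with $\delta/(2n)$ in place of $\delta$, and take $W=ns-1$ for large integers $s$. Let
$$f(x,u,d)=\Big(\frac{x^{(n)}+2(u+d)}{\beta},\,x^{(1)},\dots,x^{(n-1)}\Big),$$
with $\mathcal U=\{0,2,\dots,2K-2\}$ and $\mathcal D=\{0,1\}$. The cube is invariant, $\|A\|\le1$, and $A^n=I/\beta$.

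The control $u=2(a-1)$ writes the letter $a$. The disturbance is the call for the next move. Let $g_t=u_{t-1}+d_{t-1}$, a digit that records both. Initialize the state so that the identity
$$x_t^{(i)}=\langle g_{t-i+1}\,g_{t-i+1-n}\,g_{t-i+1-2n}\cdots\rangle$$
holds at $t=0$. Here $g_{-W},\dots,g_0$ record the initial word and the forced first letter, with calls $0$, and earlier digits are zero. By (2), the identity holds for all $t$. Thus the first $s$ digits of the coordinates contain $g_{t-W},\dots,g_t$.

Let $h$ equal $g$ on $[2g/\beta,(2g+1)/\beta]$ for each digit $g$. Extend it affinely across the gaps and by constants outside. The map $y\mapsto\beta y-2h(y)$ has slopes $\pm\beta$ and deletes the first digit of a code. So the $i$th digit is computed by a $\beta^i$-Lipschitz ReLU network of bounded width and depth $O(i)$.

Legality of the last move depends only on $g_{t-W},g_{t-W+1},g_{t-W+2},g_{t-1},g_t$. Fix a ReLU network that equals $1$ on legal tuples and $-1$ on illegal ones. Let $\Lambda\ge2$ be an integer bound for its Lipschitz constant. Compose it with the digit networks and divide by $\Lambda\beta^s$. This defines a $1$-Lipschitz function $c$.

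Number the letters so that the accepting ones come last. They correspond to the digits $g\ge g^*$ for some $g^*$. Set
$$r(x)=x^{(1)}-(2g^*-\tfrac12)/\beta.$$
Then $r\ge1/(2\beta)$ after an accepting letter, and $r<0$ otherwise.

If the writer wins, the controller wins with margin $1/(\Lambda\beta^s)$. By (3), the initial state lies in $\mathcal{RA}_\varepsilon$ for $\varepsilon=1/(4n\Lambda\beta^s)$. Otherwise the adversary follows the caller's strategy. No accepting letter appears while the moves are legal, and the first illegal move gives $c<0$. The initial state is then outside $\mathcal{RA}$.

The instance is built in time $s^{O(1)}$, and
$$\varepsilon^{-n+\delta}=O(\beta^{(n-\delta)s})=o\big(\beta^{(1-\delta/(2n))W}\big).$$
Lemma 2 completes the proof. ∎

*Proof of Proposition 2.* The functions just constructed are $1$-Lipschitz on all of $\mathbb R^n$. Replace $f$ by $\theta f(x/\theta,u,d)$, and scale $r$, $c$, $\varepsilon$ and the initial state $x_0$ in the same way. Put
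$$\tilde r=\min\{r,\,2\theta-\|x\|\},\qquad \tilde c=\max\{c,\,\|x\|-2\theta\}.$$
Define $\tilde f-x_0$ by clipping each coordinate of $f-x_0$ to absolute value at most $\max\{0,5\theta-\|x\|\}$. These functions are $1$-Lipschitz and piecewise affine.

For small $\varepsilon$, all plays from $x_0$, perturbed or not, stay in $\{\|x\|\le3\theta/2\}$. There the modification changes neither the dynamics nor the winning conditions. A state with $\|x\|\ge6\theta$, even after perturbation, has $\tilde c>\varepsilon$ and $\tilde r<0$, and is sent to $x_0$. All such states therefore inherit the answer at $x_0$. ∎

*Proof of Proposition 3.* The upper bounds follow from the finite game of Proposition 1, with a safety objective for viability. For the lower bounds, use the version of Lemma 2 in which the caller seeks acceptance.

For viability, repeat the construction of Theorem 1, but make $c$ positive exactly after legal moves that write a non-accepting letter. If the caller wins, the adversary forces $c<0$. Otherwise the controller keeps $c=1/(\Lambda\beta^s)$ forever.

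For backward reachability, exchange $\mathcal U$ and $\mathcal D$. The controller is now the caller, and each digit records a call and the letter written in reply. Use the same network construction to make $r$ positive exactly after an illegal or accepting move. The controller can force $r>0$ if and only if the caller wins.

The margins and time estimates are unchanged. ∎

### D. Convex games

**Lemma 3.** Fix a word game. There is a rational $\eta_0\in(0,1]$ such that, for all $n\ge19$ and all $s$ above a constant, there is a convex game $\Gamma(n,s)$ with the following properties.

1. Its state matrix is nilpotent, $\|A\|\le1$, and it has six controls and four disturbances. The number of affine pieces of $r,c$ is independent of $n$ and $s$. Only their constant terms depend on $s$.
2. Suppose $\gcd(2s+3,n-18)=1$. Each word of length $W=(n-17)s+2$ can be mapped in polynomial time to a state $x$. If the writer wins from the word, the controller wins from $x$ within $\beta^{ns}/2$ steps, with margin $\nu_s=\eta_0/(s\beta^s)$. Otherwise $x\notin\mathcal{RA}$.

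*Proof.* Put $S=n-18$ and $P=2s+3$. In this proof, inputs carry the index of the state that they produce.

**Step 1: the system.** The control is $(X_t,Y_t,Z_t,q_t,p_t,p'_t)\in[0,1]^6$. The disturbance is $(b_t,e_t,o_t,o'_t)\in[0,1]^2\times\Pi$, where $\Pi\subseteq[-1,1]^2$ is a polygon defined in Step 4. The state only stores recent inputs:

- $Z_t,\dots,Z_{t-S}$;
- $X,Y,q,b,p',o'$ at times $t$ and $t-1$;
- $p_t,o_t$ and $e_t,e_{t-1},e_{t-2}$.

There are $S+18=n$ coordinates. The dynamics are pure delays, so $A$ is nilpotent and $\|A\|\le1$.

**Step 2: the intended run.** The variables $X,Y$ encode stacks, the delay line $Z$ stores blocks of letters, and $q$ encodes a finite control state. A control state is either *accept* or a phase together with two letters $(a_1,a_2)$. Give *accept* the code $1$, and give the other states distinct rational codes in $[0,1/8]$.

The table lists the *instructions*. Each also requires $q_{t-1}$ and $q_t$ to be the codes of its old and new control states. Every instruction except the swap requires $Z_t=Z_{t-S}$.

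| Phase | Equations | Next phase |
|---|---|---|
| read | $X_t=\beta X_{t-1}-2a_3,\quad Y_t=(Y_{t-1}+2a)/\beta$ | read |
| read | $X_{t-1}=0,\quad X_t=0,\quad Y_t=Y_{t-1}$ | reverse |
| reverse | $Y_t=\beta Y_{t-1}-2a,\quad X_t=(X_{t-1}+2a)/\beta$ | reverse |
| reverse | $Y_{t-1}=0,\quad Y_t=0,\quad X_t=X_{t-1}$ | swap |
| swap | $X_t=Z_{t-S},\quad Z_t=X_{t-1},\quad Y_t=0$ | read |
| accept | $X_t=0,\quad Y_t=0$ | accept |

The first row has one instruction for each $a_1,a_2,a_3\in\Sigma$, each bit $b$ and each $a\in G(a_1,a_2,a_3,b)$. It also requires $|b_{t-1}-b|\le1/2$. It changes the stored letters to $(a_2,a_3)$, or enters *accept* if $a$ is accepting. The other rows keep the stored letters. In the third row, $a$ ranges over $\Sigma$.

Write the given word as $a_1a_2B_0\cdots B_S$, with blocks of $s$ letters. Start in phase *read* with stored letters $(a_1,a_2)$, $X_0=\langle B_0\rangle$ and $Y_0=0$. For $1\le k\le S$, put $\langle B_k\rangle$ in the entry among $Z_{1-S},\dots,Z_0$ whose index is congruent to $kP$ modulo $S$. These entries are distinct because $\gcd(P,S)=1$. Choose $X_{-1},Z_{-S},q_{-1}$ so that a swap instruction holds at time $0$.

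By (2), each period of $P$ steps pops one block, writes $s$ new letters, restores their order, and performs a swap. The block stored at time $kP$ is copied every $S$ steps and next meets a swap at time $(k+S)P$. Blocks are therefore read in the order in which they were stored. So the run plays the word game, with the rounded values $b_{t-1}$ as calls.

**Step 3: small errors do not change the run.** Number the instructions $1,\dots,J$. Let $v_j(x_t)$ be the largest absolute residual among the equations of instruction $j$. For the first row, include $|b_{t-1}-b|-1/2$ in this maximum. Each $v_j$ is convex and piecewise affine. On $\mathcal X$ it is bounded by an integer $C$ that depends only on the word game. Put
$$\tau=\frac1{(P+6)\beta^{s+1}}.$$

Suppose that the $b_t$ are bits, and that at each step some instruction $j_t$ satisfies $v_{j_t}(x_t)\le\tau$. We claim that $j_1,j_2,\dots$ is the instruction sequence of an exact run with the same calls.

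We argue by induction, comparing with the exact run so far. A reset stack has error at most $\tau$, and pushes keep its error at most $2\tau$. After its last push, a block is copied at most $P+2$ times before it is popped. Its error is then at most $(P+4)\tau$. Each pop changes an error bound $E$ to $\beta E+\tau$, and at most $s$ pops precede a reset. All errors are thus at most
$$E_*=\beta^s(P+5)\tau,\qquad\text{and}\qquad \beta E_*+\tau<1.$$

Now consider the next instruction. For large $s$, we have $\tau\le1/8$, and distinct control codes differ by more than $2\tau$. So it has the correct old control state and the correct call. If it popped a wrong letter, or popped an empty stack, (2) would put the new stack value outside $[0,1]$. The control set forbids this. Finally, a nonempty stack has exact value at least $2/\beta>E_*+\tau$, so it cannot pass a zero test. This proves the claim.

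**Step 4: enforcing the instructions with convex sets.** The requirement that some $v_j$ be small is not convex. We let the controller name $j$ by a point on a parabola, and let the adversary challenge that point. Define
$$\varphi_j(p,p')=J^2p'-2jJp+j^2,\qquad \Pi=\{y\in[-1,1]^2:\varphi_j(y)\ge0\text{ for all }j\}.$$
The point $\xi_i=(i/J,i^2/J^2)$ satisfies $\varphi_j(\xi_i)=(i-j)^2$. Put
$$\eta=\frac{\tau}{1+3CJ^2},\qquad \ell_t=p_t-o_t,\qquad \ell'_t=o'_t-p'_t+3\eta.$$
Define
$$\hat c(x_t)=\min\Big\{\tfrac34-e_{t-2},\ \min_j\big[\eta-v_j(x_t)+C\varphi_j(p_t,p'_t)\big]\Big\},$$
$$\hat r(x_t)=\min\Big\{q_t+e_t+e_{t-1}-\tfrac14,\ \ \ell_t+6(1-e_t+e_{t-1}),\ \ \ell'_{t-1}+6(1-e_{t-1})\Big\}.$$
Both are minima of affine functions. They are $\Lambda$-Lipschitz for an integer $\Lambda$ depending only on the word game. Set $r=\hat r/\Lambda$ and $c=\hat c/\Lambda$, and choose $\eta_0$ so that $\nu_s\le\eta/\Lambda$ for all $s$. This gives part 1.

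In the initial state, let $(p_0,p'_0)$ be the point $\xi_i$ of the swap instruction that holds there. Set all remaining coordinates to zero.

*Suppose the writer wins.* The controller follows an exact winning run, and plays $(p_t,p'_t)=\xi_i$ when it uses instruction $i$. The inner minimum in $\hat c$ is then always at least $\eta$. Since $(o_t,o'_t)\in\Pi$,
$$0\le\varphi_i(o_t,o'_t)-\varphi_i(\xi_i)=J^2(\ell'_t-3\eta)+2iJ\ell_t.$$
As $1\le i\le J$, it follows that
$$\max\{\ell_t,\ell'_t\}\ge\eta. \tag{4}$$
Also, $\ell_t,\ell'_t\ge-2$ at all times.

Let $t$ be the first time at which the run accepts or $e_t\ge1/2$. Then $\hat c\ge\eta$ through time $t+1$.

If $e_t<1/2$, then $q_t=1$ and $\hat r(x_t)\ge3/4$. If $e_t\ge1/2$, then
$$\hat r(x_t)\ge\min\{\tfrac14,\ell_t\},\qquad \hat r(x_{t+1})\ge\min\{\tfrac14,\ell'_t\}.$$
By (4), one of these is at least $\eta$. In both cases the controller wins with margin $\eta/\Lambda$, within $PK^W+1\le\beta^{ns}/2$ steps.

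*Suppose the writer does not win.* Call the control at time $t$ *regular* if $\varphi_j(p_t,p'_t)\le3J^2\eta$ for some $j$. For such a $j$, the condition $c(x_t)>0$ implies $v_j(x_t)<\tau$.

While the controls are regular and the constraint holds, Step 3 identifies the play with an exact run. The adversary plays $e_t=0$, any point of $\Pi$, and the caller's bit for the current word. That run never accepts. Thus $q_t\le1/8+\tau\le1/4$, and $r(x_t)\le0$.

At the first irregular control, the adversary plays $e_t=1$ and $(o_t,o'_t)=(p_t,p'_t-3\eta)$. Irregularity implies that this point lies in $\Pi$. Now $\ell_t=\ell'_t=0$. The second term of $\hat r$ is zero at time $t$, and the third is zero at time $t+1$. At time $t+2$ we have $\hat c\le-1/4$. The controller therefore never wins. ∎

*Proof of Theorem 2.* Apply Lemma 2 with $\delta=1/n$, and then Lemma 3. Let $s\to\infty$ with $s\equiv-1\pmod{n-18}$, so that the coprimality condition holds. Put $\varepsilon=\nu_s/(4n)$. By (3), an algorithm for Problem 1 finds the winner of the word game. However,
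$$\varepsilon^{-(n-18)}=s^{O(1)}\beta^{(n-18)s}=o\big(\beta^{(1-1/n)W}\big),$$
because $(1-1/n)(n-17)>n-18$. Lemma 2 excludes this running time. ∎

*Proof of Theorem 3.* Apply Lemma 2 with $\delta/3$. Fix $s$ so large that Lemma 3 applies and $\varepsilon=\nu_s/5$ satisfies $1/\varepsilon\le\beta^{(1+\delta/3)s}$. Let $\Gamma_n=\Gamma(n,s)$, and consider dimensions with $n-18\equiv1\pmod{2s+3}$.

Since $\varepsilon\le\beta^{-s}$, every $H\le\beta^{ns}/2$ satisfies $\gamma^H\ge1-H\varepsilon^n\ge1/2$. By Lemma 3, $V_n(x)\ge5\varepsilon/2$ if the writer wins, and $V_n(x)\le0$ otherwise. An approximation within $\varepsilon$ therefore finds the winner. As $n\to\infty$,
$$\varepsilon^{-(1-\delta)n}\le\beta^{(1-2\delta/3)ns}=o\big(\beta^{(1-\delta/3)W}\big),$$
so part 1 follows from Lemma 2.

For part 2, take a language in EXPTIME and an input word. Let $\pi$ contain that word and output $0$ exactly when it belongs to the language. Then $\Delta(\pi,m)$ decides membership for all $m$ above a polynomial in the word's length. Lemmas 2 and 3 give a polynomial-time reduction to approximating $V_n$.

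The states produced by this reduction have polynomial length. A rational ReLU network can be evaluated on them in time polynomial in $n$ and its description length. Networks as in part 2 would therefore give polynomial-size circuits for every language in EXPTIME. ∎
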